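# Contrastive system identification follows from one subtraction and one minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** González Laiz, Schmidt and Schneider showed that contrastive learning with a latent dynamics model identifies a non-linear system with Gaussian noise. An optimal encoder returns the whitened state up to a rigid motion, and the learned dynamics are conjugate to the true ones. We give an elementary proof in three short steps. Optimality makes two squared distances agree up to an offset. Subtracting instances of this identity shows that the encoder is affine. Minimizing both sides removes the offset, which yields the dynamics and the whitening together. The proof takes no derivatives, quotes no identifiability theorem, and works for every number of negative samples.

## 1 Introduction

System identification asks for the law of motion of a state that is seen only indirectly. We consider a latent state $x_t$, observations $y_t$ and noise $\varepsilon_t$ related by

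$$x_{t+1}=f(x_t)+\varepsilon_t,\qquad y_t=g(x_t), \tag{1}$$

where the dynamics $f$ and the mixing function $g$ are unknown and may be non-linear.

González Laiz et al. (2025) introduced dynamics contrastive learning (DCL), which fits an encoder and a latent dynamics model with the InfoNCE loss. Their Theorem 1 says that an optimal model recovers both $x_t$ and $f$, up to a common affine change of coordinates. Their proof quotes a characterization of the optimum for infinitely many negative samples, differentiates it, and solves the resulting Jacobian equations through an ansatz. We show that Gibbs' inequality and linear algebra suffice.

**Background.** The InfoNCE optimum is known to encode a density ratio (van den Oord et al., 2018; Ma and Collins, 2018). Comparing log-densities at finitely many conditions is a standard route to linear identifiability (Hyvärinen et al., 2019; Khemakhem et al., 2020; Roeder et al., 2021). We use both ideas and prove the instances we need. The closest later results are those of Schmidt et al. (2025) and Mikulasch and Zenke (2026a,b). Section 4 compares the arguments, and Appendix C attributes each step.

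**Contributions.** After recalling the model in Section 2, we state the theorem in Section 3 and prove it from first principles in Appendix A. The main simplification concerns the dynamics: the longest part of the original proof is replaced by the observation that two squared distances both have minimum zero. Appendix B uses the same argument to determine which correction terms the theorem permits.

## 2 The contrastive model for time-series

A DCL model consists of an encoder $h:\mathbb R^D\to\mathbb R^d$, a dynamics model $\hat f:\mathbb R^d\to\mathbb R^d$ and a scalar correction term $\alpha$, which represents the log-density of the data marginal. It scores a candidate successor $y'$ of a reference $y$ by

$$\psi(y,y')=-\|\hat f(h(y))-h(y')\|^2-\alpha(y'). \tag{2}$$

The reference is taken at a uniformly random time in a series of length $T$. Its successor $y'_0$ is the positive sample. The negative samples $y'_1,\dots,y'_M$, with $M\ge1$, are taken at independent uniform times. Training minimizes

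$$\mathcal L[\psi]=\mathbb E\left[-\log\frac{\exp\psi(y,y'_0)}{\sum_{j=0}^M\exp\psi(y,y'_j)}\right]. \tag{3}$$

## 3 Identifiability of the latent space and its dynamics

**Data-generating process.** Let $x_t\in\mathbb R^d$ and $y_t\in\mathbb R^D$ follow Eq. 1, with transition density $p(x'\mid x)=\mathcal N(x'\mid f(x),\Sigma)$. As in the original proof, the limit $T\to\infty$ means that time averages are replaced by expectations under the data marginal $q$. The latents behind Eq. 3 are then

$$x\sim q,\qquad x'_0\sim p(\cdot\mid x),\qquad x'_1,\dots,x'_M\sim q\ \text{ independently}.$$

The marginal is a mixture of the Gaussians $p(\cdot\mid x)$. It therefore has a positive continuous density, and its support is $\mathbb R^d$. We use no other property of $q$.

**Theorem 1** (González Laiz et al., 2025). *Suppose that*

- *(A1) the data follow Eq. 1, with $f$ a continuous bijection of $\mathbb R^d$ and $g$ injective;*
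- *(A2) the noise is iid $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite;*
- *(A3) the model minimizes Eq. 3, in the limit $T\to\infty$, among all models of the form of Eq. 2 with $h\circ g$ and $\hat f$ continuous and $\alpha\circ g=\log q$.*

*Then there are an orthogonal matrix $Q$ and a vector $b$ such that, with $L=Q(2\Sigma)^{-1/2}$ and for every $x\in\mathbb R^d$:*

- *(a) $h(g(x))=Lx+b$, so $h\circ g$ is an affine bijection;*
- *(b) $\hat f(x)=Lf(L^{-1}(x-b))+b$, so $\hat f$ is a bijection.*

*Proof.* The complete argument is in Appendix A. ∎

The geometric picture is trilateration. At the optimum, the squared distance from a prediction to an encoded state equals its whitened latent counterpart, up to an offset. A difference of two such squared distances is affine in the state, so $d+1$ predictions determine the encoder as an affine bijection. Every prediction is then itself an encoded state, which leaves no room for an offset.

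The two consequences drawn in the original paper follow from (b) by substitution.

**Corollary 1.** *A model with $\hat f=\mathrm{id}$ can satisfy (A3) only if $f=\mathrm{id}$.*

**Corollary 2.** *If $f(x)=Ax$ and a model with $\hat f(x)=\hat Ax$ satisfies (A3), then $\hat A=LAL^{-1}$.*

**Note on assumptions.** Our statement spells out two conventions of the original proof and corrects one constant.

- *Continuity.* The original proof differentiates $f$, $h\circ g$ and $\hat f$. We only need them to be continuous. A pointwise conclusion requires some regularity, because changing $h$ at one point does not change the loss.
- *The correction term.* The original proof also sets $\alpha\circ g=\log q$. Appendix B shows that this is necessary up to an additive constant. It also shows that the log-density of the learned embedding can be used instead.
- *The factor 2.* The original statement has $L=Q\Sigma^{-1/2}$, because its proof omits the $\tfrac12$ in the Gaussian exponent. That matrix is correct for the similarity $-\tfrac12\|\cdot\|^2$, and our proof gives it in that case on taking $S=\Sigma^{-1/2}$ below.

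The theorem holds for each finite $M\ge1$. The original proof works with the loss for $M=\infty$, which we cover in a remark after the proof.

## 4 Discussion

The original proof has nearly forty displayed equations, of which about two dozen concern the dynamics. Ours has five. The two arguments correspond as follows.

| Task | González Laiz et al. (2025) | Appendix A |
|---|---|---|
| Find the optimum | Limit theorem of Wang and Isola (2020) and Proposition 1 of Schneider et al. (2023) | Bayes' rule and Gibbs' inequality |
| Show the encoder is an affine bijection | Mixed derivatives and Jacobian ranks | Subtract at $d+1$ points |
| Identify $\hat f$ | Ansatz with a residual, integration, elimination of constants | Minimize both sides |
| Identify $L$ | Second derivatives | Read off the same identity |

The original argument also uses that the Jacobian of $f$ is invertible everywhere. Bijectivity does not imply this, as $f(x)=x^3$ shows. Our proof covers such dynamics, as well as non-smooth ones.

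Later work reaches related conclusions in other settings. Schmidt et al. (2025) treat linear group actions, assuming matched softmax models and diversity conditions, and build on the theorem of Roeder et al. (2021). Mikulasch and Zenke (2026a) obtain affine recovery for Gaussian predictors from latent distribution matching. Mikulasch and Zenke (2026b) also allow nuisance variables: they first relate the true and learned conditionals through saturation of mutual information, and then apply the exponential-family argument.

To derive Theorem 1 from these recovery theorems, one would still have to check their hypotheses for Eq. 3, and then determine $L$ and the non-linear map $\hat f$. They would replace only our Step 2, which is a single subtraction.

Like the original theorem, our result concerns exact minimizers of the population loss with embedding dimension $d$. It gives no finite-sample guarantee.

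## 5 Conclusion

The identifiability of DCL rests on one identity between squared distances. Its differences determine the encoder, and its minima determine the dynamics.

# Supplementary Material

## A Proof of the main theorem

**Theorem 1** (restated). *Under (A1)–(A3), the map $r=h\circ g$ satisfies (a) $r(x)=Q(2\Sigma)^{-1/2}x+b$ with $Q$ orthogonal, and (b) $\hat f=r\circ f\circ r^{-1}$.*

*Proof.* Write $u=\hat f\circ r$ and $S=(2\Sigma)^{-1/2}$. By (A2), $p(x'\mid x)$ is a constant multiple of $\exp(-\|Sf(x)-Sx'\|^2)$.

**Step 1: The optimum matches squared distances.** Move the positive sample to a uniformly random position $J$ among the candidates $x'_0,\dots,x'_M$. Given $x$ and $J=j$, the candidates have density $\frac{p(x'_j\mid x)}{q(x'_j)}\prod_k q(x'_k)$. Hence the posterior $\pi$ of $J$, and the softmax $\hat\pi$ of the model scores, are

$$\pi_j\propto\frac{e^{-\|Sf(x)-Sx'_j\|^2}}{q(x'_j)},\qquad \hat\pi_j\propto\frac{e^{-\|u(x)-r(x'_j)\|^2}}{q(x'_j)}, \tag{4}$$

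both normalized over $j$. The loss is their cross-entropy,

$$\mathcal L[\psi]=\mathbb E[-\log\hat\pi_J]=\mathbb E\,H(\pi)+\mathbb E\,\mathrm{KL}(\pi\,\|\,\hat\pi). \tag{5}$$

The entropy term lies in $[0,\log(M+1)]$ and does not depend on the model. By Gibbs' inequality, the divergence is non-negative and vanishes only when $\hat\pi=\pi$. It does vanish for the model $r=S$, $\hat f=S\circ f\circ S^{-1}$, which is available because $g$ is injective.

Every minimizer therefore has $\hat\pi=\pi$ almost surely. Equality holds everywhere, since both sides are continuous and $(x,x'_0,\dots,x'_M)$ has a positive density. Take logarithms in $\hat\pi_0/\hat\pi_1=\pi_0/\pi_1$ at $x'_0=x'$ and $x'_1=0$. The factors $q$ cancel, leaving

$$\|u(x)-r(x')\|^2=\|Sf(x)-Sx'\|^2+c(x)\qquad\text{for all }x,x', \tag{6}$$

where $c(x)$ does not depend on $x'$.

**Step 2: Subtraction gives the encoder.** Since $f$ is onto, we can choose $a_0,\dots,a_d$ with $Sf(a_0)=0$ and $Sf(a_i)=e_i$, the $i$-th standard basis vector. Subtract Eq. 6 at $x=a_i$ from Eq. 6 at $x=a_0$. The terms $\|r(x')\|^2$ and $\|Sx'\|^2$ cancel, so for some constants $k_i$,

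$$\langle u(a_i)-u(a_0),\,r(x')\rangle=(Sx')_i+k_i,\qquad i=1,\dots,d. \tag{7}$$

In matrix form, $Wr(x')=Sx'+k$ with a $d\times d$ matrix $W$. The right side takes every value in $\mathbb R^d$, so $W$ is invertible. With $Q=W^{-1}$ and $b=Qk$, we obtain the affine bijection $r(x')=QSx'+b$.

**Step 3: Minimization gives the dynamics.** Fix $x$ and minimize both sides of Eq. 6 over $x'$. Since $r$ and $S$ are onto, both squared norms have minimum zero. Thus $c(x)=0$.

Setting $x'=f(x)$ in Eq. 6 now gives $\hat f(r(x))=r(f(x))$, which is (b). With this, Eq. 6 reads $\|Qv\|^2=\|v\|^2$ for the arbitrary vector $v=S(f(x)-x')$. So $Q$ is orthogonal, which completes (a). ∎

**Remark (infinitely many negative samples).** The conclusion also holds for a model that attains a finite minimum of the limiting loss

$$\mathcal L_\infty[\psi]=\mathbb E\big[-\psi(y,y'_0)+\log Z(x)\big],\qquad Z(x)=\int q(x')\,e^{\psi(g(x),g(x'))}\,dx'.$$

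For such a model, $Z$ is finite almost everywhere and $\hat p(x'\mid x)=e^{-\|u(x)-r(x')\|^2}/Z(x)$ is a density. In place of Eq. 5 we have

$$\mathcal L_\infty[\psi]=-\mathbb E\,\mathrm{KL}\big(p(\cdot\mid x)\,\|\,q\big)+\mathbb E\,\mathrm{KL}\big(p(\cdot\mid x)\,\|\,\hat p(\cdot\mid x)\big).$$

The first term is the loss of the explicit model in Step 1. It is finite because it lies between the minimum and zero. Minimality then forces $\hat p=p$ almost everywhere.

Let $\Delta(x,x')$ be the difference of the two squared norms in Eq. 6. We obtain $\Delta(x,x')=\Delta(x,x'')$ for almost every triple, and by continuity for every triple. This is Eq. 6, so Steps 2 and 3 apply unchanged.

## B The role of the correction term

This section is not needed for Theorem 1. It describes what happens if $\alpha$ is optimized together with $h$ and $\hat f$.

**Proposition 1.** *Assume (A1) and (A2), and minimize Eq. 3, in the limit $T\to\infty$, over all models with $h\circ g$, $\hat f$ and $\alpha\circ g$ continuous. Put $\beta=\alpha\circ g-\log q$.*

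1. *For every minimizer, $h\circ g$ is an affine bijection.*
2. *A minimizer satisfies both (a) and (b) if and only if $\beta$ is constant.*
3. *Every invertible matrix is the linear part of $h\circ g$ for some minimizer.*

*Proof.* In Eq. 4, $\hat\pi_j$ acquires the factor $e^{-\beta(x'_j)}$. By Step 1, a model is therefore optimal if and only if, for some function $c$,

$$\|u(x)-r(x')\|^2+\beta(x')=\|Sf(x)-Sx'\|^2+c(x)\qquad\text{for all }x,x'. \tag{8}$$

The term $\beta(x')$ cancels in the subtraction of Step 2, which proves the first claim.

If $\beta$ is constant, absorb it into $c$ and apply Step 3. Conversely, (a) and (b) make the two squared norms in Eq. 8 equal. Then $\beta(x')=c(x)$ for all $x,x'$, so $\beta$ is constant.

For the third claim, let $L$ be invertible and set

$$r(x)=Lx,\qquad \hat f(z)=L^{-\top}S^2f(L^{-1}z),\qquad \beta(x')=\|Sx'\|^2-\|Lx'\|^2.$$

Expanding the squares verifies Eq. 8 with $c(x)=\|u(x)\|^2-\|Sf(x)\|^2$. ∎

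**Correction by the embedding density.** González Laiz et al. (2025) propose computing $\alpha$ from a kernel density estimate of the embeddings. In the exact version of this proposal, $\alpha(y)=\log\hat q(h(y))$, where $\hat q$ is a positive continuous density of $h(y)$.

Suppose such a model is a minimizer in Proposition 1. The first claim gives $r(x)=Lx+b$ with $L$ invertible, so $\hat q(r(x))=q(x)/|\det L|$. Hence $\beta$ is constant, and the second claim gives (a) and (b). The correction can thus be defined without access to the latents.

## C Additional related work

**The contrastive optimum.** Step 1 uses the classification view of InfoNCE due to van den Oord et al. (2018). Ma and Collins (2018) and Rusak et al. (2024) also characterize the optimum with finitely many negative samples.

**Linear identifiability.** Step 2 specializes the differencing argument of Hyvärinen et al. (2019), Khemakhem et al. (2020) and Roeder et al. (2021). It is also the classical way to linearize trilateration equations. Those papers assume that a matrix of parameter differences is invertible. Here, surjectivity of $f$ lets us choose that matrix to be the identity.

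**Distance preservation.** Zimmermann et al. (2021) and Matthes et al. (2023) show that optimal encoders preserve distances when there is no dynamics model, the latter with a learned correction term. In that setting, both distances vanish at $x'=x$, which fixes the offset. With a learned $\hat f$, it is not known in advance that the left side of Eq. 6 vanishes anywhere. Step 3 handles this by comparing minima once the encoder is known to be onto.
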